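# THE EXACT RATE OF SPATIAL REGRESSION WITH PDE REGULARIZATION WHEN THE DIFFUSION TENSOR IS LEARNED FROM THE DATA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider spatial regression with partial differential equation regularization when the space-varying diffusion tensor is chosen after seeing the data. The domain is planar and smooth, the Dirichlet data are known, and the errors are sub-Gaussian. The operator is in nondivergence form and its tensor has unit determinant, with no common bound on its anisotropy and no smoothness. On nonconvex domains the penalty includes a boundary term. We prove one error bound that holds simultaneously for all such tensors, at arbitrary data locations. With a suitable smoothing parameter, joint minimization over the field and the tensor attains the minimax rate $n^{-2/3}$, with no logarithmic loss and no bound on the gradient of the field. On lattice designs, linear smoothers cannot improve on $n^{-1/2}$ over the same class. The proof rests on a sharp approximation theorem: a compactly supported $C^2$ function of two variables can be interpolated on $N$ triangles with uniform error of order $N^{-1}(\int|\det D^2f|)^{1/2}$, for every $N$ and without convexity.

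*Key words and phrases:* Anisotropy, finite elements, metric entropy, minimax rate, total curvature.

## 1. Introduction

We study spatial regression with partial differential equation regularization (SR-PDE) when the operator is not known in advance. In this method, a diffusion tensor $\mathbf K$ sets the direction and the degree of anisotropy of the smoothing at each point (Azzimonti et al. (2015)). Prior knowledge rarely determines the whole tensor field. Bernardi et al. (2018) therefore estimate a stationary tensor from the data. A nonstationary tensor is an infinite-dimensional parameter, and fitting it might be expected to slow the convergence.

The available theory treats the operator as given. Arnone et al. (2022) show that the mean squared error (MSE) for $H^2$ fields is $O(n^{-2/3+\delta})$ for every $\delta>0$, under a discrepancy condition on the design. They leave the exact rate as a question. Their constants depend on the operator through the equivalence of $\|Lf\|_{L^2}$ and $\|f\|_{H^2}$, which degenerates as the anisotropy grows. Doumèche (2026) and Gogolashvili (2026) obtain minimax rates under an approximate physical law. Their matching bounds concern a known operator that has constant coefficients or shares an eigenbasis with a kernel.

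We show that, in the plane, learning the tensor costs only a constant factor in the minimax risk. We consider the operators $\mathbf K:D^2f$ with $\det\mathbf K=1$, on a smooth domain with known Dirichlet data and sub-Gaussian errors. A boundary term is added to the penalty where the boundary is concave. For every design, the squared error at the data locations is bounded by a multiple of

$$\lambda\times(\text{penalty of the true field})+\frac{\sigma^2}{n\sqrt\lambda},$$

with high probability and *simultaneously for all $\mathbf K$ and $\lambda$*. The tensor may thus be selected from the data in any way. Minimizing over it, with $\lambda$ tuned to a bound on the misfit, gives the rate $n^{-2/3}$ on the union of the classes associated with all tensors. This union is bounded neither in $H^2$ nor in the Lipschitz norm.

The main step is a result in approximation theory. If $f$ is $C^2$ and supported inside a triangle $T$, then for every $N$ there is a triangulation with at most $N$ elements on which

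$$\|f-I_Nf\|_\infty\le \frac CN\Big(|T|\int|\det D^2f|\Big)^{1/2}. \tag{1.1}$$

Here $I_Nf$ is the piecewise linear interpolant and $C$ is an absolute constant. The order $N^{-1}$ and the corresponding entropy bounds are classical for Sobolev balls (Birman and Solomjak (1967)) and under convexity (Dudley (1974); Bronshtein (1976)). The theory of anisotropic meshes gives bounds in terms of $\det D^2f$, but they apply beyond a threshold on $N$ that depends on $f$ (Chen, Sun and Xu (2007); Cohen and Mirebeau (2009)). They therefore give no control over a class of functions.

Several ingredients of the proof have a long history. Lemma 3 is a variant of the length–area inequality of Besicovitch (1952), and expresses the known fact that a disc of small area is close to a tree. Lemma 4 quantifies the classical structure of developable surfaces (Hartman and Nirenberg (1959)). Lemma 6 counts mergers of level sets, as in persistent homology. The use of planar separators to compare a solution with local replacements of it is familiar from the analysis of local search (Mustafa and Ray (2010)).

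Section 2 formulates the estimation problem and eliminates the tensor from it. Section 3 proves (1.1). Section 4 derives the entropy bound and the rates of convergence. Section 5 gives lower bounds, and Section 6 discusses the limits of the results.

## 2. Spatial Regression with an Unknown Diffusion Tensor: The Infinite-Dimensional Estimation Problem

Let $\Omega\subset\mathbb R^2$ be a bounded domain with $C^\infty$ boundary, possibly with holes, and let $A$ be the area of its convex hull. Let $V_0=H^2(\Omega)\cap H^1_0(\Omega)$, with functions extended by zero outside $\Omega$. We observe

$$z_i=f_0(\mathbf p_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $f_0\in V_0$ and the locations $\mathbf p_i\in\Omega$ are fixed and arbitrary. For known nonzero boundary values, the results apply to the difference between the field and a fixed reference field with those values. Write $\langle v,w\rangle_n=n^{-1}\sum_i v(\mathbf p_i)w(\mathbf p_i)$, with seminorm $\|\cdot\|_n$. Constants $c,C>0$ are absolute unless stated otherwise.

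**Assumption 1.** *The errors are independent, and $\mathbb E e^{s\varepsilon_i}\le e^{\sigma^2s^2/2}$ for all $s\in\mathbb R$.*

Let $\mathcal K$ be the set of bounded measurable fields $\mathbf K$ of symmetric positive-definite matrices with $\det \mathbf K=1$. The bound may differ from one field to another. Let $\kappa$ be the curvature of $\partial\Omega$, positive on convex parts, and let $\kappa_-=\max(-\kappa,0)$. With $\nu$ the inner normal and $\mathbf K:H=\operatorname{tr}(\mathbf KH)$, define

$$J_{\mathbf K}(f)=\int_\Omega(\mathbf K:D^2f)^2+2\int_{\partial\Omega}\kappa_-(\partial_\nu f)^2 .$$

The estimation functional is

$$\|z-f\|_n^2+\lambda J_{\mathbf K}(f),\qquad f\in V_0,\quad \mathbf K\in\mathcal K. \tag{2.1}$$

For convex $\Omega$ and smooth $\mathbf K$, this is the functional of Arnone et al. (2022) with transport field $\operatorname{div}\mathbf K$ and no reaction or forcing term. Minimizing over the tensor leads to the profiled penalty

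$$J(f)=\inf_{\mathbf K\in\mathcal K}J_{\mathbf K}(f).$$

### 2.1. Well-posedness and the profiled penalty

**Lemma 1.** *Let $f\in V_0$.*

*(i) $J(f)=4\int_\Omega(\det D^2f)_++2\int_{\partial\Omega}\kappa_-(\partial_\nu f)^2$.*

*(ii) There are $f_j\in C_c^\infty(\mathbb R^2)$, supported in any given neighborhood of $\bar\Omega$, such that $f_j\to f$ uniformly and $\int|\det D^2f_j|\to J(f)/2$.*

*(iii) For each $\mathbf K\in\mathcal K$ and $\lambda>0$, (2.1) has a unique minimizer $\hat f_{\mathbf K,\lambda}\in V_0$.*

**Proof.** (i) Let $H$ be symmetric. The matrix $\mathbf K^{1/2}H\mathbf K^{1/2}$ has trace $\mathbf K:H$ and determinant $\det H$, so $(\mathbf K:H)^2\ge4(\det H)_+$. Conversely, let $H$ have eigenvalues $h_1,h_2$. Give $\mathbf K$ the same eigenvectors and the eigenvalues $k,1/k$, where $k\in[1/m,m]$ minimizes $|kh_1+h_2/k|$. As $m\to\infty$, $(\mathbf K:H)^2$ decreases to $4(\det H)_+$. Apply this pointwise and use dominated convergence.

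(ii) By (i), $J$ is continuous on $V_0$. By density, we may assume that $f$ is smooth on $\bar\Omega$. Near the boundary, use arclength $s$ and signed distance $r$, positive inside. Fix a smooth convex $h_0$ that equals $r_+$ for $|r|\ge1$, and let $h(r)=\eta h_0(r/\eta)$. Define $f_\eta=f(s,h(r))$ for $|r|\le\eta$, and $f_\eta=f$ elsewhere.

Because $f(s,0)=0$, the normal, mixed and tangential entries of $D^2f_\eta$ in this collar are

$$(\partial_\nu f)h''+O(1),\qquad O(1),\qquad -\kappa(\partial_\nu f)h'+O(\eta).$$

Hence $\det D^2f_\eta=-\kappa(\partial_\nu f)^2h'h''+O(1)$ there. Since $\int h'h''=1/2$, we obtain $\int(\det D^2f_\eta)_+\to J(f)/4$. The Hessian determinant of a compactly supported function has integral zero. This proves (ii), and also the identity $2\int_\Omega\det D^2f=\int_{\partial\Omega}\kappa(\partial_\nu f)^2$.

(iii) As in Talenti (1966), this identity gives

$$J_{\mathbf K}(f)=\int_\Omega|\mathbf K^{1/2}D^2f\,\mathbf K^{1/2}|^2+\int_{\partial\Omega}|\kappa|(\partial_\nu f)^2,$$

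where $|\cdot|$ is the Frobenius norm. Thus $J_{\mathbf K}$ is continuous and coercive on $V_0$. ∎

### 2.2. Illustrative examples

Fix a nonzero $\chi\in C_c^\infty(\Omega)$. For $\rho\ge1$ and $|k|\le\rho$, consider the wave

$$f(x)=\rho^{-1}\chi(x)\cos(k\cdot x+\theta). \tag{2.2}$$

In a frame aligned with $k$, the entries of its Hessian are $O(\rho)$, $O(1)$ and $O(1/\rho)$. Hence $J(f)$ is bounded uniformly in $\rho,k,\theta$, whereas the Laplacian penalty can be of order $\rho^2$.

Similarly, suppose that $0\in\Omega$ and that $\chi$ is supported near $0$. The ridges $w^{1/2}\chi(x_1,x_2/w)$, $0<w\le1$, all have the same value of $J$, while their gradients are unbounded.

## 3. Finite-Element Approximation of Fields with Bounded Total Curvature

In this section $f$ is a smooth function on $\mathbb R^2$, and

$$\mu(E)=\int_E|\det D^2f|.$$

A set $E$ is *$t$-flat* if $|f-\ell|\le t$ on $E$ for some affine $\ell$. For a convex body $B$, let $w_B(\xi)=\max_{x,y\in B}\xi\cdot(x-y)$. The *$B$-length* of a polygonal path $\gamma$ is $\int w_B(D^2f(\gamma)\gamma')$, the length of its image under $\nabla f$ in the norm $w_B$.

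Flatness, $B$-length and the product $|B|\mu(E)$ are invariant under affine changes of variables. By John's theorem, we may therefore *normalize* $B$ to lie between the discs of radii 1 and 2 about the origin.

With $f_1,f_2$ denoting the partial derivatives, direct differentiation gives

$$d\big(\tfrac12f_1^2\,dx_1-x_2f_1\,df_2\big)=-x_2\det D^2f\;dx_1\wedge dx_2 . \tag{3.1}$$

If $f$ has support of diameter $D$, integrating (3.1) over a half-plane shows that the tangential derivative along any line $\Lambda$ satisfies

$$\int_\Lambda(\partial_\tau f)^2\le2D\,\mu(\mathbb R^2). \tag{3.2}$$

### 3.1. Existence of flat segments

In the next two lemmas, $V$ is a closed simple polygon contained in a convex body $B$, and $\delta>(|B|\mu(V))^{1/2}$.

**Lemma 2.** *Let $G\subset V$ be a connected finite union of segments with total $B$-length at most $\delta$. Call a point* covered *if it lies on a segment in $V$ with both endpoints in $G$. Then the set of covered points is $C\delta$-flat.*

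**Proof.** Normalize $B$, and subtract from $f$ its tangent plane at a point of $G$. Then $|\nabla f|\le\delta$ on $G$. Since $d(f-x\cdot\nabla f)=-x\cdot d\nabla f$, we also have $|f|\le C\delta$ on $G$.

Let $x\notin G$ be covered. Shorten its segment so that only the endpoints $a,b$ lie in $G$. Join $a$ to $b$ by a simple path $\gamma\subset G$. The path and the segment bound a Jordan region contained in $V$.

Take $a$ as the origin and $[a,b]$ on the first axis, and integrate (3.1) over this region. The integral of the right side is $O(\mu(V))$. On $\gamma$, integration by parts turns the boundary term into

$$\big[\tfrac12x_1f_1^2\big]_a^b-\int_\gamma f_1\,(x_1\,df_1+x_2\,df_2)=O(\delta^2).$$

Thus $\int_a^bf_1^2\le C\delta^2$, and $|f(x)-f(a)|\le C\delta$. ∎

Let $d(x,y)$ be the infimum of the $B$-lengths of polygonal paths from $x$ to $y$ in $V$.

**Lemma 3.** *(i) If $\partial V$ is divided into three closed arcs $I_1,I_2,I_3$, then some $y\in I_3$ satisfies $d(y,I_1)+d(y,I_2)\le C\delta$.*

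*(ii) Let $o\in V$ and $u=d(\cdot,o)$. If $I$ is a boundary arc with endpoints $x,y$, then*

$$d(x,y)\le u(x)+u(y)-2\min_Iu+C\delta .$$

**Proof.** Normalize $B$. Let $u,v$ be any two functions that are 1-Lipschitz for $d$. Almost everywhere, their gradients have the form $D^2f\,a$ with $|a|\le4$. The Jacobian of $(u,v)$ is therefore at most $16|\det D^2f|$, and the image of $V$ has area at most $C\delta^2$.

Suppose that a loop in $V$ consists of three arcs, which $(u,v)$ maps into the three closed half-planes whose union is the complement of an open triangle. The image of the loop winds once around each point of the triangle. Since the loop is contractible in $V$, the triangle lies in the image of $V$. Its area is thus at most $C\delta^2$.

For (i), take $u=d(\cdot,I_1)$, $v=d(\cdot,I_2)$ and $r=\min_{I_3}(u+v)$. The half-planes $u\le0$, $v\le0$ and $u+v\ge r$ leave a triangle of area $r^2/2$.

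For (ii), take $v=d(\cdot,x)$. Close $I$ by paths from $x$ and from $y$ to $o$ whose lengths are within $\eta$ of the infimum. The three arcs are mapped into

$$u\ge\min_Iu,\qquad u+v\le u(x)+\eta,\qquad v-u\ge d(x,y)-u(y)-\eta .$$

Set $s=d(x,y)-u(x)-u(y)+2\min_Iu-2\eta$. If $s>0$, the remaining triangle has area $s^2/4$. Let $\eta\to0$. ∎

The next lemma says that a surface of small total curvature is uniformly close to a developable one. Triangles with collinear vertices are allowed in it.

**Lemma 4.** *Let $P$ be a convex polygon and $\delta>(|P|\mu(P))^{1/2}$. Then $P$ has a triangulation into $C\delta$-flat triangles with all vertices on $\partial P$. Any finite subset of $\partial P$ can be included among the vertices.*

**Proof.** Take $V=B=P$ and $u=d(\cdot,o)$. Mark the corners, the prescribed points, and enough further boundary points that $u$ oscillates by at most $\delta$ between consecutive marks. Repeatedly delete the remaining mark with the largest value of $u$ and join its two neighbors, until three marks remain. This produces a triangulation.

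Each edge $[x,y]$ spans a boundary arc $I$ whose interior marks were deleted while $x$ and $y$ remained. These marks have $u\ge\max(u(x),u(y))$. Suppose that $u(x)\le u(y)$. Comparing $x$ with the next mark on $I$ gives $u(y)\le u(x)+\delta$. Moreover, $\min_Iu\ge u(x)-\delta$. Lemma 3(ii) gives $d(x,y)\le C\delta$.

The vertices of each triangle therefore lie in a connected set $G$ of $P$-length at most $C\delta$. By the Fenchel–Bunt theorem, every point in the convex hull of a connected planar set lies on a segment with endpoints in the set. Lemma 2 now applies. ∎

We also need flat segments in nonconvex regions. It is essential that the following bound involves the area of the region, which can be much smaller than that of its convex hull. Write $e_\theta=(\cos\theta,\sin\theta)$ and $x\times y=x_1y_2-x_2y_1$.

**Lemma 5.** *Let $\rho:[0,\pi]\to(0,\infty)$ be bounded and lower semicontinuous. Let $U=\{re_\theta:0\le r<\rho(\theta),\ 0\le\theta\le\pi\}$ and $\delta>(|U|\mu(U))^{1/2}$. Then the segment $[0,\rho(\theta)e_\theta]$ is $C\delta$-flat for some $\theta$.*

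**Proof.** Rescale so that $|U|=\delta=1$. Suppose that none of these segments is $C_*$-flat, where $C_*$ is a large absolute constant.

The largest $r\le\sup\rho$ for which $[0,re_\theta]$ is $C_*$-flat is upper semicontinuous in $\theta$ and is smaller than $\rho(\theta)$. A continuous function fits strictly between the two, and we may take it to be the radial function of a polygonal arc $\Gamma$. Replace $U$ by the closed polygon bounded by $\Gamma$ and by two segments $I_-,I_+$ of the horizontal axis that meet at $0$. Then $|U|\le1$, $\mu(U)<1$, and no segment from $0$ to $\Gamma$ is $C_*$-flat.

A *bridge* is a connected finite union of segments in $U$ that meets both $I_-$ and $I_+$.

*Step 1.* Let $B$ be a rectangle centered at $0$, and let $G\subset U\cap B$ be a bridge. Assume that $|B|$ and the $B$-length of $G$ are bounded by absolute constants. We claim that, for $C_*$ large enough,

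$$G\cap\Gamma=\emptyset,\qquad |y\times y'|\le2\quad\text{for all }y,y'\in G. \tag{3.3}$$

Apply Lemma 2 with $V=U\cap B$. It suffices to show that, if (3.3) fails, some segment from $0$ to $\Gamma$ is covered, except perhaps for its last point.

First, any $x\in V$ with $[0,x]\cap G=\emptyset$ is covered. Indeed, $G$ contains a simple path from some $a\in I_-$ to some $b\in I_+$ that meets the axis only at its ends. Either $x\in[a,b]$, or $x$ lies inside the Jordan curve formed by this path and $[a,b]$. In the second case, the horizontal chord through $x$ ends on the path.

Consequently, $[0,y]$ is covered for every $y\in G$. This proves $G\cap\Gamma=\emptyset$.

Now suppose that $|y\times y'|>2$. The triangle with vertices $0,y,y'$ has area greater than $|U|$. Shrink it about $0$ by the largest factor $s<1$ for which it fits in $U$. The shrunken triangle touches $\Gamma$ at an interior point $y^*$ of $[sy,sy']$. Let $x\in[0,y^*)$. If $[0,x]$ misses $G$, or if both $[0,x]$ and $[x,y^*]$ meet $G$, then $x$ is covered.

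In the remaining case, $x\ne0$ and $[x,y^*]$ misses $G$. Move from $x$ in the direction $y-y'$ until the first point $x'$ of $\partial U$. This happens no earlier than the crossing of $[0,y]$. The shadow

$$\{rv\in U: v\in[x,x'],\ r\ge1\}$$

contains $y$ but not $y'$, and its boundary relative to $U$ lies in $[x,y^*]\cup[x,x']$. Because $G$ is connected, it meets $[x,x']$. The same argument applies in the direction $y'-y$, so $x$ is covered. This proves (3.3).

*Step 2.* For $|y|\ge2$, let

$$B(y)=\{x:|x\cdot y|\le2|y|^2,\ |x\times y|\le4\},$$

a rectangle of area 32. Start from any $y_0$ with $|y_0|=2$. Given $y_{k-1}$, apply Lemma 3(i) in $U\cap B(y_{k-1})$, taking as $I_1,I_2$ its two boundary segments on the axis. We obtain a bridge $G_k$ of bounded $B(y_{k-1})$-length that contains a point $y_k\in\Gamma\cup\partial B(y_{k-1})$. By (3.3), $y_k\in\partial B(y_{k-1})$. In particular, $|y_1|\ge|y_0|$.

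Assume that $|y_k|\ge|y_{k-1}|$. The rectangle $B(y_{k-1})$ contains $y_k$ and the disc of radius $4/|y_k|$ about $0$. Hence $B(y_k)\subset3B(y_{k-1})$. The two rectangles are symmetric and have equal areas, so the lengths they define are comparable up to an absolute constant. We show that

$$|y_k\times y_{k+1}|\le2. \tag{3.4}$$

If $G_k$ and $G_{k+1}$ intersect, apply (3.3) to their union, with $B=3B(y_{k-1})$.

Otherwise, consider the point $a$ of $(G_k\cup G_{k+1})\cap I_-$ farthest from $0$. The bridge containing $a$ separates $[a,0]$ from $\Gamma$, and so it separates the other bridge from $\Gamma$. For each point $y$ of the inner bridge, the outer one therefore contains $ry$ for some $r\ge1$. Applying (3.3) to the outer bridge gives (3.4).

Since $y_{k+1}\in\partial B(y_k)$, (3.4) forces $|y_{k+1}|\ge2|y_k|$. By induction $|y_k|\to\infty$, which contradicts the boundedness of $U$. ∎

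### 3.2. Convex cells and saddles

A polygon with flat sides and little curvature may still need many triangles, because a finely pleated developable surface can imitate a saddle. We count these imitations globally.

Call a convex polygon $Q$ an *$\eta$-saddle* if there are an affine $\ell$ and simple polygonal paths $\gamma^+,\gamma^-$ in the interior of $Q$ with the following properties. The paths meet exactly once and cross transversally there, and

$$\pm(f-\ell)\ge-\eta\ \text{ on }\gamma^\pm,\qquad \pm(f-\ell)\ge5\eta\ \text{ at both ends of }\gamma^\pm .$$

**Lemma 6.** *Let $f$ have compact support. If a triangle $T$ contains $M$ $\eta$-saddles with disjoint interiors, then $M\le C(|T|\mu(\mathbb R^2))^{1/2}/\eta$.*

**Proof.** For the saddle $Q_i$ with affine function $\ell_i$, let $\Pi_i=\{\xi:w_{Q_i}(\xi-\nabla\ell_i)\le\eta\}$. Normalizing $Q_i$ shows that $|Q_i||\Pi_i|\ge c\eta^2$.

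Let $k(\xi)$ be the number of critical points of $F(x)=f(x)-\xi\cdot x$. The area formula gives $\int k(\xi)\,d\xi=\mu(\mathbb R^2)$. We show that, whenever $\xi\ne0$ and $k(\xi)<\infty$,

$$\#\{i:\xi\in\Pi_i\}\le12\,k(\xi). \tag{3.5}$$

Then $\sum_i|\Pi_i|\le12\mu(\mathbb R^2)$, and the Cauchy–Schwarz inequality proves the lemma.

Each set $\{F>a\}$ has exactly one unbounded component, and each bounded component contains a local maximum. For $a>a'$, let $m^+(a,a')$ be the number of components of $\{F>a\}$ minus the number of components of $\{F>a'\}$ that meet $\{F>a\}$. This is the number of mergers between the two levels. Along a decreasing sequence of levels, the total number of mergers is at most the number of new components, which is at most $k(\xi)$. Define $m^-$ in the same way for $-F$.

If $\xi\in\Pi_i$, assign to $i$ a level $a\in\eta\mathbb Z$ such that $|\ell_i(x)-\xi\cdot x-a|\le\eta$ on $Q_i$. Then $\pm(F-a)\ge-2\eta$ on $\gamma_i^\pm$, and $\pm(F-a)\ge4\eta$ at its ends.

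Fix $a$ and form two multigraphs. The vertices of $\mathcal G^\pm$ are the components of $\{\pm(F-a)>3\eta\}$. Each index $i$ assigned to $a$ gives an edge of $\mathcal G^\pm$, joining the components that contain the ends of $\gamma_i^\pm$.

Choose a spanning forest of $\mathcal G^+$. The remaining indices form a forest in $\mathcal G^-$. Otherwise, one of them, say $i$, would lie on a cycle of $\mathcal G^-$ made of remaining indices, and on a cycle of $\mathcal G^+$ made of $i$ and forest edges. Realize both cycles as closed curves, joining consecutive paths inside the components. The curves would meet only at the crossing of $\gamma_i^+$ and $\gamma_i^-$. This is impossible, because two closed planar curves cannot cross exactly once.

The number of indices assigned to $a$ is therefore at most

$$m^+(a+3\eta,a-3\eta)+m^-(-a+3\eta,-a-3\eta).$$

Summing separately over the six residue classes of $a/\eta$ modulo 6 gives (3.5). ∎

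**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $P$ be a convex polygon with $(|P|\mu(P))^{1/2}\le t$, whose boundary is divided into $k$ segments that are $t$-flat. Then, for some $M\ge0$, $P$ contains $M$ $C_0t$-saddles with disjoint interiors and can be partitioned into at most $C(k+M)$ triangles and convex quadrilaterals that are $Ct$-flat.*

**Proof.** Apply Lemma 4 with $\delta=2t$, including the endpoints of the $k$ segments. Group the vertices into $k$ blocks, according to the half-open segment that contains them. Contracting the blocks gives a noncrossing graph on $k$ cyclically ordered points, with fewer than $2k$ edges and $k$ triangles. Three given blocks support at most one triangle of the triangulation. So fewer than $k$ triangles have vertices in three blocks, and we keep these as cells. Triangles within one block have zero area.

The other triangles form fewer than $2k$ *ladders*. The ladder between two segments $E,E'$ consists of the successive edges joining their blocks, called rungs, and the triangles between them. We discard it if $E$ and $E'$ are collinear. Let $Q$ be the part of a ladder between rungs $[b,d]$ and $[b',d']$, with $b,b'\in E$. Since $E$, $E'$ and all the triangles are $Ct$-flat, every affine $\ell$ satisfies

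$$\sup_Q|f-\ell|\le\max_{\{b,b',d,d'\}}|f-\ell|+Ct. \tag{3.6}$$

Let $\tau=C_1t$, with $C_1$ large. Starting from the first rung, add triangles until their union ceases to be $\tau$-flat. Call this union a *run*, and start again from its last rung. Each run consists of a $\tau$-flat cell and one $Ct$-flat triangle, and the remainder at the end is $\tau$-flat. It now suffices to prove that the union of two consecutive runs is a $C_0t$-saddle.

In a run, $b\ne b'$ and $d\ne d'$. Otherwise the run would be a proper triangle, which is $Ct$-flat by (3.6), or a segment contained in a rung, in $E$ or in $E'$.

Let $[b,d]$ be the common rung of two consecutive runs, and let $[b',d']$ and $[b'',d'']$ be their outer rungs. Then $b$ is interior to $E$ and $d$ is interior to $E'$. By convexity, $d$ is not on the line of $E$, and $b$ is not on the line of $E'$.

Let $g,g'$ be affine functions within $t$ of $f$ on $E,E'$, respectively. Let $\ell_1$ be the affine function that agrees with $g$ on $E$ and with $g'$ at $d$. Let $\ell_2$ agree with $g'$ on $E'$ and with $g$ at $b$. Put

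$$\ell=(\ell_1+\ell_2)/2,\qquad h=(\ell_1-\ell_2)/2 .$$

The function $h$ vanishes on the common rung. Neither run is $\tau$-flat, so (3.6), applied with $\ell_1$ and with $\ell_2$, gives $|h|\ge\tau/4$ at $b',d',b'',d''$. We may suppose that $h$ is positive at $b',d'$ and negative at $b'',d''$.

Now $f-\ell$ is within $t$ of $h$ on $E$, within $t$ of $-h$ on $E'$, and within $Ct$ of zero on $[b,d]$. Take

$$\gamma^+:\ b'\to b\to d\to d'',\qquad \gamma^-:\ b''\to b\to d\to d'.$$

Move the two middle vertices of each path slightly toward the adjacent endpoints, so that the paths cross exactly once. Then contract both paths slightly into the interior of the union. They have the required properties if we choose first $C_0$ and then $C_1$ large enough. ∎

### 3.3. Convergence of the interpolation error

**Theorem 1.** *Let $f\in C^2(\mathbb R^2)$ be supported in the interior of a triangle $T$. For every $N\ge1$, there is a conforming triangulation of $T$ with at most $N$ triangles whose piecewise linear interpolant satisfies*

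$$\|f-I_Nf\|_\infty\le\frac CN\Big(|T|\int|\det D^2f|\Big)^{1/2}.$$

**Proof.** By mollification, we may assume that $f$ is smooth. If $\mu(T)=0$, then $f=0$ by (3.2). Otherwise, we may assume that $T$ is equilateral and $|T|=\mu(T)=1$. Then (3.2) gives $\|f\|_\infty\le C$, which settles bounded $N$.

Let $N(t)$ be the smallest size of a conforming triangulation of $T$ into $t$-flat triangles. The interpolation error on such a triangulation is at most $2t$. It thus suffices to bound

$$S=\sup_{0<t\le1}tN(t)$$

by an absolute constant. Uniform refinement shows that $S<\infty$. We prove that

$$N(Ct)\le C\big\{(N(t)/t)^{1/2}+1/t\big\},\qquad0<t\le1. \tag{3.7}$$

This gives $S\le C(\sqrt S+1)$, and hence the theorem.

*Step 1: separation.* We use the following result of Lipton and Tarjan (1980, Thm. 2). If a planar graph has $N$ vertices with nonnegative weights of total at most one, then one can remove at most $C(N/t)^{1/2}$ vertices so that every remaining component has weight at most $t$.

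Apply it to the dual graph of a triangulation that attains $N(t)$, giving the triangle $\Delta$ the weight $(|\Delta|+\mu(\Delta))/2$. Let $s\le C(N(t)/t)^{1/2}$ be the number of selected triangles. Keep their edges and $\partial T$, and erase all other edges. The resulting plane graph has at most $C(s+1)$ edges, all $t$-flat. Every face $\Phi$ in $T$, other than a selected triangle, satisfies $|\Phi|\le2t$ and $\mu(\Phi)\le2t$.

*Step 2: convex faces.* Consider, one at a time, the vertices at which a face has an angle $(\theta_1,\theta_2)$ greater than $\pi$. Call a direction in this angle *good* if the segment from the vertex to the first point of the current graph in that direction is $Ct$-flat, with the constant given by Lemma 5 for $\delta=3t$.

The length of this segment is lower semicontinuous in the direction, so the good directions form a relatively closed set. By Lemma 5, this set meets every closed half-circle inside the angle. By closedness, it also meets $(\theta,\theta+\pi]$ whenever $\theta_1\le\theta<\theta_2-\pi$.

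Draw the segment in the largest good direction $\theta'\le\theta_1+\pi$. If $\theta_2-\theta'>\pi$, draw another in a good direction $\theta''\in(\theta',\theta'+\pi]$. Then $\theta''>\theta_1+\pi$, so no angle at this vertex exceeds $\pi$. The new segments create no such angle elsewhere.

At the end, all faces in $T$ are convex. The graph still has at most $C(s+1)$ edges, all $Ct$-flat.

*Step 3: flat cells.* Apply Lemma 7, with $Ct$ in place of $t$, to every face other than the selected triangles. By Lemma 6, the total number of saddles is at most $C/t$. We obtain a partition of $T$ into $m\le C(s+1/t)$ triangles and convex quadrilaterals that are $Ct$-flat.

Join an interior point of each cell to all the cell corners that lie on its boundary. This gives a conforming triangulation with at most $5m$ vertices, and hence at most $10m$ triangles. This proves (3.7). ∎

Fix from now on a triangle $T$ of area at most $5A$ that contains $\bar\Omega$ in its interior. Lemma 1(ii) and Theorem 1 give the following result.

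**Corollary 1.** *For every $f\in V_0$ and $N\ge1$, there is a conforming triangulation of $T$ with at most $N$ triangles such that $\|f-I_Nf\|_\infty\le C(AJ(f))^{1/2}/N$. In particular, $\|f\|_\infty\le C(AJ(f))^{1/2}$.*

## 4. Consistency of the SR-PDE Estimator: Data-Driven Diffusion Tensor

### 4.1. Entropy of the union over all tensors

Let $\mathcal F=\{f\in V_0:AJ(f)\le1\}$. Encoding a triangulation by the coordinates of its vertices would introduce a logarithm in the entropy of $\mathcal F$. We avoid it by using planarity again.

**Lemma 8.** *A set of $m$ points in the plane has at most $(2+m/N)^{CN}$ partitions into at most $N$ parts with disjoint convex hulls.*

**Proof.** A small perturbation preserves all these partitions. We may therefore assume that the abscissas are distinct and that no three points are collinear.

Join the leftmost and rightmost points of each part. These segments are disjoint, and their endpoints can be chosen in at most $(2+m/N)^{CN}$ ways. A set of $k$ points supports at most $C^k$ crossing-free straight-line graphs (Ajtai et al. (1982)). So, given the endpoints, there are at most $C^N$ choices of segments.

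From each endpoint, draw vertical rays until they meet another segment. This divides the plane into at most $3N+1$ trapezoids. Every other data point is joined to the segment of its own part by a vertical segment inside the hull of that part. It therefore belongs to the part of the segment immediately above it or immediately below it.

In a trapezoid containing $m_j$ points, these two parts are separated by a line, which leaves at most $(2+m_j)^2$ possibilities. The product over the trapezoids is at most $(2+m/N)^{CN}$, by the arithmetic–geometric mean inequality. ∎

**Theorem 2.** *For every $n$, every design and every $t>0$, the class $\mathcal F$ can be covered by at most $\exp(C/t)$ balls of radius $t$ in $\|\cdot\|_n$.*

**Proof.** By Corollary 1, the functions in $\mathcal F$ are bounded by an absolute constant $s_0$.

*Step 1.* Let $H(s,m)$ be the largest logarithmic covering number of $\mathcal F$ at radius $s$, in the maximum norm over $m$ points of $\Omega$. We claim that

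$$H(s,m)\le Cs^{-1}\log(2+ms). \tag{4.1}$$

Let $s\le s_0$. Each $f\in\mathcal F$ is within $s/4$ of a function that is affine on each of at most $C/s$ triangles. Assign the points to these triangles, breaking ties by a small generic translation. The parts then have disjoint hulls.

Given an $s$-net, fix one of its vectors and one such partition. On each part, the affine vectors within $5s/4$ of the net vector lie in a space of dimension at most three. They therefore have an $s/4$-net of bounded size. By Lemma 8,

$$H(s/2,m)\le H(s,m)+Cs^{-1}\log(2+ms).$$

Summing over dyadic radii, starting from $H(s_0,m)=0$, gives (4.1).

*Step 2.* We use the sampling argument of Dudley (1978). Let $s\le2s_0$ and $0<\theta\le1$. Take a maximal family of $M$ functions in $\mathcal F$, any two of which differ by more than $s$ at more than $\theta n$ locations. Draw $m=\lceil2\theta^{-1}\log M\rceil$ locations at random. With positive probability, every pair differs by more than $s$ at one of them. Thus $\log M\le H(s/2,m)$, and (4.1) yields

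$$\log M\le Cs^{-1}\log(2/\theta).$$

By maximality, every $f\in\mathcal F$ is within $s$ of a member of the family, except at $\theta n$ locations at most.

*Step 3.* We combine scales, in the spirit of Rudelson and Vershynin (2006). Apply Step 2 with $s=2^jt$ and $\theta=8^{-j}$, for all $j\ge0$. When $s>2s_0$, one function suffices. Classify the functions in $\mathcal F$ by their sequences of approximants. The logarithm of the number of classes is at most $C\sum_j(j+1)/(2^jt)\le C/t$.

Two functions in one class differ by more than $2^{j+1}t$ on a fraction at most $2\cdot8^{-j}$ of the locations. Their squared distance is therefore at most

$$4t^2+\sum_{j\ge0}2\cdot8^{-j}\,4^{j+2}t^2\le Ct^2 .$$

Rescaling $t$ completes the proof. ∎

### 4.2. An error bound for all tensors simultaneously

**Theorem 3.** *Under Assumption 1, there is a random variable $Z\ge0$, with $\mathbb P(Z>Cx)\le Ce^{-x^2}$ for $x\ge1$, such that, simultaneously for all $\mathbf K\in\mathcal K$ and $\lambda>0$,*

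$$\|\hat f_{\mathbf K,\lambda}-f_0\|_n^2\le3\lambda J_{\mathbf K}(f_0)+\frac{2Z^2\sigma^2\sqrt A}{n\sqrt\lambda}.$$

*More generally, let $\tilde J\ge J$ be any penalty on $V_0$, and let $\zeta\ge0$. Every $\hat f\in V_0$ with*

$$\|z-\hat f\|_n^2+\lambda\tilde J(\hat f)\le\|z-f_0\|_n^2+\lambda\tilde J(f_0)+\zeta \tag{4.2}$$

*satisfies, with the same $Z$,*

$$\|\hat f-f_0\|_n^2+\lambda\tilde J(\hat f)\le3\lambda\tilde J(f_0)+\frac{2Z^2\sigma^2\sqrt A}{n\sqrt\lambda}+2\zeta . \tag{4.3}$$

**Proof.** We follow the peeling method of van de Geer (2000). For $g\in\mathcal F-\mathcal F$, let $X_g=\sqrt n\langle\varepsilon,g\rangle_n/\sigma$, and put

$$Z=\sup_{\|g\|_n>0}|X_g|/\|g\|_n^{1/2}.$$

The process $X_g$ has sub-Gaussian increments in $\|\cdot\|_n$. By Theorem 2, its entropy integral up to radius $r$ is at most $C\sqrt r$. Dudley's inequality in its tail form (Vershynin (2018, Thm. 8.1.6)) gives

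$$\sup_{\|g\|_n\le r}|X_g|\le C(\sqrt r+ur)$$

with probability at least $1-2e^{-u^2}$. Take $r=2^{1-k}s_0$ and $u=2^{k/2}x$, and sum the probabilities over $k\ge0$. This proves the tail bound for $Z$.

Let $\Delta=\|\hat f-f_0\|_n$ and $\bar J=\tilde J(\hat f)+\tilde J(f_0)$. If $\bar J=0$, both functions vanish by Corollary 1. Otherwise, $(\hat f-f_0)/(A\bar J)^{1/2}\in\mathcal F-\mathcal F$. Therefore

$$2\langle\varepsilon,\hat f-f_0\rangle_n\le\frac{2Z\sigma}{\sqrt n}\Delta^{1/2}(A\bar J)^{1/4}\le\frac{Z^2\sigma^2\sqrt A}{n\sqrt\lambda}+\frac{\Delta^2+\lambda\bar J}2 .$$

Condition (4.2) reads $\Delta^2+\lambda\tilde J(\hat f)\le2\langle\varepsilon,\hat f-f_0\rangle_n+\lambda\tilde J(f_0)+\zeta$. Combining the two inequalities gives (4.3). The first assertion is the case $\tilde J=J_{\mathbf K}$, $\zeta=0$. ∎

**Remark 1.** By (3.2) and Lemma 1(ii), $\|\nabla f\|_{L^2}+\|f\|_\infty\le C_\Omega J(f)^{1/2}$. Replace $\mathbf K:D^2f$ in the penalty by $-\mathbf K:D^2f+\mathbf b\cdot\nabla f+cf$, where $\|\mathbf b\|_\infty+\|c\|_{L^2}\le1/(2C_\Omega)$. The new penalty is at least $J/4$. Up to constants, Theorem 3 therefore also holds simultaneously over these transport and reaction terms.

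### 4.3. Convergence of the MSE: infinite-dimensional and finite-element estimators

A condition on the design is needed only for the error away from the data locations.

**Assumption 2.** *For some $h\in(0,1]$ and $c_0>0$, every half-open square of the grid $h\mathbb Z^2$ that is contained in $\Omega$ holds at least $c_0nh^2$ locations.*

**Theorem 4.** *Suppose that Assumption 1 holds and that $\inf_{\mathbf K\in\mathcal K}J_{\mathbf K}(f_0)\le R^2$, with $R>0$. Set*

$$\lambda=\Big(\frac{\sigma^2\sqrt A}{nR^2}\Big)^{2/3},$$

*and let $(\hat f,\hat{\mathbf K})$ minimize (2.1) over $V_0\times\mathcal K$ to within $\lambda R^2$.*

*(i) For every $n$ and every design,*

$$\mathbb E\|\hat f-f_0\|_n^2\le C\,(AR^2)^{1/3}\Big(\frac{\sigma^2}n\Big)^{2/3}.$$

*(ii) The same bound holds for the piecewise linear interpolant of $\hat f$ on a data-dependent triangulation of $T$ with at most $\lceil(A/\lambda)^{1/2}\rceil$ elements, a number of order $n^{1/3}$.*

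*(iii) If Assumption 2 holds with $h^2\le\lambda$, both bounds hold in $L^2(\Omega)$, with $C$ depending only on $\Omega$ and $c_0$.*

**Proof.** We may take $\hat f$ in a countable dense subset of $V_0$, which ensures measurability. It satisfies (4.2) with $\tilde J=J$ and $\zeta=\lambda R^2$. By (4.3),

$$\mathbb E\|\hat f-f_0\|_n^2+\lambda\,\mathbb EJ(\hat f)\le C\lambda R^2. \tag{4.4}$$

This is (i). For the value of $N$ in (ii), Corollary 1 gives $\|\hat f-I_N\hat f\|_\infty^2\le C\lambda J(\hat f)$. So (ii) also follows from (4.4).

For (iii), let $f$ be smooth, with support of diameter $D$. On a grid square $Q$, Alexandrov's maximum principle (Gilbarg and Trudinger (2001, Lemma 9.2)) gives $\max_Qf\le\max_{\partial Q}f+Ch\,\mu(Q)^{1/2}$, and likewise for $-f$. Hence

$$(\operatorname{osc}_Qf)^2\le Ch\int_{\partial Q}(\partial_\tau f)^2+Ch^2\mu(Q).$$

Sum over the squares, using (3.2) on the at most $2(D/h+1)$ grid lines that meet the support. By Lemma 1(ii), we obtain $\sum_Q(\operatorname{osc}_Qf)^2\le C_\Omega J(f)$ for all $f\in V_0$.

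Let $v=\hat f-f_0$. On a square contained in $\Omega$, compare $v$ with its smallest absolute value at a data location in that square. On any other square, $v$ has a zero. Thus

$$\|v\|_{L^2}^2\le\frac2{c_0}\|v\|_n^2+C_\Omega h^2\{J(\hat f)+J(f_0)\}.$$

Together with (4.4) and the uniform bound on $\hat f-I_N\hat f$, this proves (iii). ∎

**Remark 2.** For $h^2=\lambda\asymp n^{-2/3}$ and large $n$, Assumption 2 holds for square lattices. It also follows from Assumptions 1 and 2 of Arnone et al. (2022). For a fixed operator $L$ as in that paper, $J(v)\le C_L\|Lv\|_{L^2}^2$ on $V_0$. After the solution of the boundary value problem is subtracted, the same proof gives their infinite-dimensional estimator the exact rate $n^{-2/3}$ for $H^2$ fields and sub-Gaussian errors.

## 5. Optimality of the Rate

In this section the errors are $N(0,\sigma^2)$. The domain, $R$ and $\sigma$ are fixed, and constants may depend on them.

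**Theorem 5.** *Let the locations be the points of a square lattice that lie in $\Omega$, and let $n$ be sufficiently large.*

*(i) Every estimator satisfies $\sup_{J_{\mathbf I}(f_0)\le R^2}\mathbb E\|\hat f-f_0\|_n^2\ge cn^{-2/3}$, where $\mathbf I$ is the identity tensor.*

*(ii) Every estimator that is affine in the observations satisfies $\sup_{J(f_0)\le R^2}\mathbb E\|\hat f-f_0\|_n^2\ge cn^{-1/2}$.*

**Proof.** (i) This is the classical bound of Stone (1982). Place $k\asymp n^{1/3}$ disjoint rescaled copies of a smooth bump in $\Omega$, with diameter of order $k^{-1/2}$ and height $a/k$. Every signed sum has $J_{\mathbf I}\le Ca^2$. Each bump has squared norm $\|\cdot\|_n^2$ of order $a^2k^{-3}\asymp a^2/n$. For small fixed $a$, Assouad's lemma (Tsybakov (2009, Ch. 2)) gives a risk of at least $ck/n$.

(ii) The average risk of an affine estimator depends on the prior only through its first two moments, an idea that underlies the bounds of Donoho, Liu and MacGibbon (1990). Let $f_0$ be $a$ times the wave (2.2), with $\rho=n^{1/4}$ and with $a$ fixed so that $J(f_0)\le R^2$. Draw $\theta$ uniformly, and draw $k/\rho$ from a smooth even density supported in the unit disc, with Fourier transform $\psi$.

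The vector $(f_0(\mathbf p_i))_i$ has mean zero and covariance

$$\Sigma_{ij}=\frac{a^2}{2\rho^2}\chi(\mathbf p_i)\chi(\mathbf p_j)\,\psi(\rho(\mathbf p_i-\mathbf p_j)).$$

Since $\psi$ decays rapidly, the absolute row sums are at most $Cn/\rho^4=C$. The eigenvalues $\omega_j$ of $\Sigma$ are therefore bounded. The smallest average risk of an affine estimator is

$$\frac1n\sum_j\frac{\sigma^2\omega_j}{\sigma^2+\omega_j}\ge\frac cn\operatorname{tr}\Sigma\ge c\rho^{-2}.\qquad∎$$

Theorems 4 and 5 show that the minimax risk is of order $n^{-2/3}$ both for the known tensor $\mathbf I$ and for the union over all tensors. On the union, thin-plate splines, kriging and SR-PDE lose a power of $n$ when their parameters are fixed in advance.

Finally, the boundary term in $J_{\mathbf K}$ cannot be dropped if the design is arbitrary.

**Proposition 1.** *Let $\Omega=\{1<|x|<4\}$. For every large $n$, there is a design for which the minimax risk in $\|\cdot\|_n^2$ over $\{f\in V_0:\inf_{\mathbf K}\int_\Omega(\mathbf K:D^2f)^2\le R^2\}$ is at least $c$.*

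**Proof.** Take distinct unit vectors $e_i$ and $\mathbf p_i=(1+\eta)e_i$. Let $B$ be the closed unit disc, and let $\eta$ be small. For each $S\subset\{1,\dots,n\}$, choose a smooth convex body $B_S\subset2B$ of positive curvature with $B$ in its interior. We can require that it contains $(1+4\eta)e_i$ for $i\in S$ and omits $\mathbf p_i$ for $i\notin S$.

On $B_S\setminus B$, let $u(x)$ be the least $s$ such that $x\in(1-s)B+sB_S$. The function $u$ is smooth up to the boundary and locally convex. It is affine along the segments that join boundary points of $B$ and $B_S$ with the same normal, so $\det D^2u=0$.

Let $\phi$ be smooth, concave and nondecreasing, with $\phi(s)=s$ for $s\le1/4$ and $\phi(s)=1/2$ for $s\ge3/4$. Then

$$\det D^2\phi(u)=\phi'\phi''\,\nabla u^{T}(\operatorname{cof}D^2u)\nabla u\le0.$$

Extend $\phi(u)$ by $1/2$ outside $B_S$. Multiply it by a fixed cutoff that equals one on $2B$ and vanishes near $|x|=4$, and call the result $f_S$. The integrals $\int(\det D^2f_S)_+$ are uniformly bounded. Moreover, $f_S(\mathbf p_i)\in[0,1/4]$ for $i\in S$, and $f_S(\mathbf p_i)=1/2$ otherwise.

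By the Varshamov–Gilbert bound, $e^{cn}$ of these functions are separated by a constant in $\|\cdot\|_n$. After multiplication by a small fixed $a$, they belong to the class, and their Kullback–Leibler divergences are at most $na^2/(8\sigma^2)$. Fano's lemma (Tsybakov (2009, Ch. 2)) completes the proof. ∎

## 6. Discussion

For planar operators in nondivergence form with unit determinant, the whole anisotropy field can be fitted to the data without changing the minimax rate. The reason is geometric. Every such penalty controls the total absolute curvature of the field, and that quantity alone controls its approximation by linear finite elements.

The results concern statistical accuracy. The joint minimization of (2.1) is not convex, and we give no efficient algorithm for it or for the triangulation in Theorem 1. Theorem 3 does apply to any tensor produced by a numerical search, with the bias term of that tensor. The finite-element estimator in Theorem 4 uses an adapted mesh, so it differs from the mixed finite-element estimator on a prescribed mesh.

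We have not treated rough tensors in divergence form, large data-driven transport fields, or unknown boundary values. The proof uses planar topology throughout, and three-dimensional domains would require other arguments.
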